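# A Simultaneous Deterministic Perturbation Actor-Critic Algorithm: Exact Conditions and Rates for Global Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the one-simulation, deterministic perturbation actor-critic scheme of Chinthalapati and Bhatnagar for finite discounted Markov decision processes (MDPs). Their theorem asserts convergence to a neighborhood of the local maxima. We show that it fails as stated, make two small repairs to the recursion, and determine exactly when the repaired algorithm reaches a globally optimal policy in every MDP. The actor and critic step sizes must satisfy $\sum a(n)b(n)=\infty$ and $a(n)b(n)\log n\to0$. The perturbations must be orthogonal, and their partial sums must enclose zero area in every coordinate plane. For regular step sizes, the almost sure error has sharp order $a(n)+a(n)b(n)\log n$, which can be made $O(1/n)$. A variant finds an $\epsilon$-optimal policy from $\tilde O(\epsilon^{-2})$ transitions per state. Neither algorithm observes the simulated actions.**

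## I. Introduction

Many problems of sequential choice under uncertainty can be written as MDPs. When a simulator is available but the transition probabilities are not, actor-critic algorithms take the place of policy iteration. A critic estimates the value of the current policy, and an actor uses that estimate to improve it. Konda and Borkar [2] gave an early convergence theory for such methods.

Simultaneous perturbation stochastic approximation (SPSA) [3] yields a particularly economical actor, which multiplies a single measured value by a perturbation vector. Bhatnagar et al. [4] replaced random perturbations by cycles of Hadamard rows, and Bhatnagar and Kumar [5] applied SPSA to MDPs. Chinthalapati and Bhatnagar [1] combined these ideas for finite action sets. Their Theorem 1 asserts that, for small perturbations, the policy approaches an $\epsilon$-neighborhood of the local maxima of an associated differential equation. It gives no rate.

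Later work on deterministic perturbations [6] asks for a zero sum and orthogonality over each cycle, and neither condition involves the order of the cycle. Sangadi et al. [7] prove an $O(n^{-1/4})$ stationarity bound for a two-simulation SPSA actor-critic with a mean-variance criterion. For actor-critic methods that observe the sampled actions, Kumar et al. [8] and Hamza and Chen [9] obtain global $\tilde O(\epsilon^{-2})$ guarantees, the latter from a single trajectory. Singh et al. [10] give rates for a projected actor-critic of this kind. These results do not cover the recursion of [1], whose actor sees only the running value of a critic that is smoothed across successive perturbations.

In this paper we show that the theorem of [1] is false for every step-size schedule it allows. For the repaired recursion we prove a stronger conclusion, namely exact global optimality at a fixed perturbation size, under conditions that are necessary and sufficient. No separation between $a(n)$ and $b(n)$ is needed, but the order of the perturbations matters. We also find the sharp almost sure rate. Finally, a variant attains the accuracy exponent of [8], [9] with high probability, using simulation from every state but no action observations. To our knowledge, none of these results was previously available for a simultaneous perturbation actor-critic.

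Several tools are borrowed. Signed areas of periodic exploration sequences appear in the work of Feiling et al. [11] on extremum seeking. We also use the interior-ball estimate for sweeping processes [12], the statewise regret argument of [13], and the comparison of a last iterate with earlier iterates [14], [15], [16]. Step sizes of order $o(1/\log n)$ are classical in stochastic approximation [17], and fast rates at sharp optima are studied in [18].

Section II describes the setting and Section III the algorithm. Section IV contains the analysis and the main theorems. Section V returns to the refinancing problem of [1], and Section VI concludes.

## II. A Prelude

### A. Markov Decision Process (MDP)

The state space $S$ is finite and the actions are $0,1,\ldots,d$, with $d\ge1$. Action $l$ moves state $i$ to state $j$ with probability $P_{ij}(l)$ and earns $R(i,l,j)\in[-1,1]$. The discount factor is $\alpha\in(0,1)$, and $\Lambda=1/(1-\alpha)$. We write $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ for the Euclidean, $\ell_1$ and maximum norms.

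Let $D=\{y\in\mathbb R^d: y\ge0,\ |y|_1\le1\}$, with vertices $e_0=0,e_1,\ldots,e_d$, and let $\Gamma$ be the Euclidean projection onto $D$. A stationary randomized policy is a point $x\in D^S$, where $x_i$ lists the probabilities of actions $1,\ldots,d$ in state $i$. Put

$$Q_V(i,l)=\sum_jP_{ij}(l)[R(i,l,j)+\alpha V(j)],\qquad q_i(V)=\big(Q_V(i,l)-Q_V(i,0)\big)_{l=1}^d .$$

The value function $V^x$ is the fixed point of the affine $\alpha$-contraction

$$T_xV(i)=Q_V(i,0)+\langle x_i,q_i(V)\rangle. \tag{1}$$

Let $V^*$ be the optimal value function and $P_u$ the transition matrix of a policy $u$. Subtracting fixed point equations gives the standard identity

$$V^u(i)-V^x(i)=\sum_j(I-\alpha P_u)^{-1}_{ij}\,\langle u_j-x_j,q_j(V^x)\rangle. \tag{2}$$

The weights are nonnegative, sum to $\Lambda$, and do not depend on $x$. In particular, $\|V^u-V^x\|\le2\Lambda^2\sqrt d\max_j|u_j-x_j|$.

### B. Softened Policies

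Fix $0<\delta<1/(2d)$ and set $\theta=2d\delta$. Define $\tilde x_i=(1-\theta)x_i+\delta\mathbf 1$ and $V_\delta^x=V^{\tilde x}$. Then $V_\delta^x$ is the value of $x$ in a *softened* MDP, where with probability $\theta$ the chosen action is replaced by a draw from $\mathbf 1/(2d)\in D$.

Let $V_\delta^*$ be the optimal value of this MDP, and let $F_i$ be the face of $D$ that maximizes $\langle\cdot,q_i(V_\delta^*)\rangle$. By Bellman's equation, $V_\delta^x=V_\delta^*$ exactly when $x_i\in F_i$ for all $i$.

Let $\gamma$ be the least positive value of $V^*(i)-Q_{V^*}(i,l)$, with $\gamma=\infty$ if there is none, and put

$$\delta_0=\min\{1/(2d),\ \gamma/(4d\Lambda^2)\}. \tag{3}$$

Applying (2) to an optimal policy and its softening gives $0\le V^*-V_\delta^*\le2\theta\Lambda^2$. For $\delta<\delta_0$ this is less than $\gamma$, so every maximizer of $Q_{V_\delta^*}(i,\cdot)$ is an optimal action. Every policy in $\prod_iF_i$ is then optimal for the original MDP.

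## III. The Algorithm

**Definition:** A *cycle* is a $C$-periodic sequence $\Delta(n)\in\{\pm1\}^d$ whose sum over a period is zero. Let $s(n)$ be the periodic sequence of mean zero with $s(n+1)-s(n)=\Delta(n)$, and put

$$M=-\frac2C\sum_{n=0}^{C-1}s(n)\Delta(n)^T. \tag{4}$$

The cycle is *balanced* if $M=I$.

Summing the increments of $s(n)s(n)^T$ over a period shows that $M=G+W$, where

$$G=\frac1C\sum_{n=0}^{C-1}\Delta(n)\Delta(n)^T,\qquad W=\frac1C\sum_{n=0}^{C-1}\big(\Delta(n)s(n)^T-s(n)\Delta(n)^T\big).$$

The matrix $G$ is symmetric with unit diagonal. The matrix $W$ is skew, and the entries of $CW/2$ are the signed areas enclosed by the polygon $s(0),\ldots,s(C)$ in the coordinate planes. Thus a cycle is balanced exactly when $G=I$ and all these areas vanish.

*Lemma 1:* A balanced cycle has $C\ge2d$. If $h_1,\ldots,h_m$ are the rows of a Hadamard matrix of order $m\ge d$, restricted to $d$ columns, then $h_1,-h_1,\ldots,h_m,-h_m$ is balanced.

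*Proof:* Let $X$ and $Y$ be the $C\times d$ matrices with rows $\Delta(n)^T$ and $(s(n)+s(n+1))^T/2$. Their columns sum to zero. For a balanced cycle, $X^TX=CI$ and $Y^TX=C(G-M)/2=0$. If $Yv=0$, then $\langle s(n+1),v\rangle=-\langle s(n),v\rangle$, so $Xv$ is a multiple of $((-1)^n)_n$. Since $X$ is injective, $Y$ has rank at least $d-1$. The vector $\mathbf 1$ and the two column spaces are mutually orthogonal, so $C\ge1+d+(d-1)$.

The second cycle has $G=I$. Its polygon retraces every edge, so $W=0$. ■

Fix a cycle, an integer $L\ge1$, and initial values $\pi(0)\in D^S$ and $\|V_0\|\le\Lambda$. Except in Theorem 3, $a(n),b(n)\in(0,1]$ are nonincreasing and tend to zero. At step $n$, form the perturbed policy

$$\bar\pi_i(n)=(1-\theta)\pi_i(n)+\delta\mathbf 1+\delta\Delta(n)\in D. \tag{5}$$

In each *sweep* $t=nL,\ldots,(n+1)L-1$, simulate a fresh transition from every state $i$ under $\bar\pi(n)$. Let $\xi_t(i)$ be the next state, and let $Y_t(i)$ be the reward plus $\alpha V_t(\xi_t(i))$. The updates are

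$$V_{t+1}(i)=(1-b(n))V_t(i)+b(n)Y_t(i), \tag{6}$$

$$\pi_i(n+1)=\Gamma\Big[\pi_i(n)+a(n)\frac{V_{(n+1)L}(i)}{\delta}\Delta(n)\Big]. \tag{7}$$

By induction, $\|V_t\|\le\Lambda$. Since $\Delta(n)$ equals its componentwise inverse, these are the updates of [1] with two changes. The *original recursion* reads $V_{nL}$ in (7), and it uses $\Gamma(\pi_i(n)+\delta\Delta(n))$ in place of (5). The shrinking in (5) is the device of [19]. The remark after Lemma 3 explains both changes.

The relevant step-size conditions will be

$$\sum_na(n)b(n)=\infty,\qquad a(n)b(n)\log n\to0. \tag{8}$$

## IV. Convergence Analysis

Write $U_n=V_{nL}$ and $\eta_n=La(n)b(n)/2$. The positive constants $K$ and $c$, and those implicit in $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on $d,C,L,\delta,\alpha$. Note that $\|V_t-U_n\|\le Kb(n)$ for $nL\le t\le(n+1)L$.

The actor oscillates with amplitude of order $a(n)$, while its drift per step has the smaller order $\eta_n$. We first control the effect of the oscillation on the projection.

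*Lemma 2:* Let $x_m\in D$ and $x_{k+1}=\Gamma(x_k+g_k)$ for $m\le k<n$, where $g_k=z_{k+1}-z_k+f_k$. Put $\omega=\max_k|z_k|+\sum_k|f_k|$. Then $|x_k-x_m|\le K\omega$ for $m\le k\le n$, and for every $u\in D$,

$$|x_n-u|^2\le|x_m-u|^2+2\Big\langle\sum_kg_k,x_m-u\Big\rangle+K\omega^2.$$

Here $K$ depends only on $d$.

*Proof:* Let $D$ contain a ball with center $o$ and radius $r\le1/2$. If $\omega>r/2$, both claims follow from the boundedness of $D$ and $|\sum g_k|\le2\omega$. So assume $\omega\le r/2$.

Put $p_k=x_k+g_k-x_{k+1}$ and $y_k=x_k-z_k$. The projection property gives $\langle p_k,x_{k+1}-u\rangle\ge0$ for all $u\in D$, and hence $\langle p_k,x_{k+1}-o\rangle\ge r|p_k|$. Since $y_{k+1}-y_k=f_k-p_k$,

$$|y_{k+1}-u|^2-|y_k-u|^2\le2|f_k||y_{k+1}-u|+2\omega|p_k|-2\langle p_k,x_{k+1}-u\rangle. \tag{9}$$

Let $h=\max_k|y_k-x_m|$ and $\Pi=\sum_k|p_k|$. Summing (9) with $u=o$, and using $|y_k-o|\le2$, gives

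$$r\Pi\le4|y_n-y_m|+4\omega\le4h+8\omega.$$

Partial sums of (9) with $u=x_m$ give $h^2\le\omega^2+2\omega h+2\omega\Pi$. Together these imply $h+\Pi\le K\omega$, which proves the first claim. For the second, expand

$$|x_n-u|^2=|x_m-u|^2+2\Big\langle\sum_k(g_k-p_k),x_m-u\Big\rangle+|x_n-x_m|^2$$

and use $-\langle p_k,x_m-u\rangle\le|p_k||x_{k+1}-x_m|$. ■

At state $i$, the actor increment $g_k=a(k)U_{k+1}(i)\Delta(k)/\delta$ has this form, with $z_k=a(k)U_k(i)s(k)/\delta$ and

$$\delta f_k=(a(k)-a(k+1))U_{k+1}(i)s(k+1)-a(k)(U_{k+1}-U_k)(i)s(k). \tag{10}$$

On an interval $m\le k<n$, put $\tau=\sum_k\eta_k$. Monotonicity of $a$ gives, on every sample path,

$$\omega\le K(a(m)+\tau). \tag{11}$$

Next, let $\varphi$ be a fixed $C$-periodic sequence of mean zero and $\psi$ a fixed affine function. The partial sums of $\varphi$ are bounded, and the total variation of $\eta_k\psi(U_k)$ on the interval is $O(\eta_m+\tau b(m))$. Summation by parts gives

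$$\sum_{k=m}^{n-1}\eta_k\varphi(k)\psi(U_k)=O(a(m)+\tau b(m)). \tag{12}$$

Let $\varepsilon_k$ be the average of $Y_t-T_{\bar\pi(k)}V_t$ over the $L$ sweeps of step $k$. These are martingale differences bounded by $2\Lambda$. Define

$$\nu(m,n)=\max_i\Big(\Big|\sum_{k=m}^{n-1}\eta_k\varepsilon_k(i)\Big|+\Big|\sum_{k=m}^{n-1}\eta_k\varepsilon_k(i)s(k)\Big|\Big).$$

*Lemma 3:* Suppose $\tau\le1$. Put $x=\pi(m)$ and $\mathcal E=a(m)+\tau(b(m)+\tau)+\nu(m,n)$. Then $|\pi_i(k)-x_i|\le K(a(m)+\tau)$ for $m\le k\le n$, and for all $i\in S$ and $u\in D$,

$$|\pi_i(n)-u|^2\le|x_i-u|^2+2\tau\langle Mq_i(V_\delta^x),x_i-u\rangle+K\mathcal E|x_i-u|+K(a(m)+\tau)^2. \tag{13}$$

*Proof:* The first claim follows from Lemma 2 and (11). Combining it with (1), (5) and (6), we obtain

$$a(k)(U_{k+1}-U_k)(i)=2\eta_k\big[(T_{\tilde x}U_k-U_k)(i)+\delta\langle\Delta(k),q_i(U_k)\rangle+\varepsilon_k(i)+O(a(m)+b(m)+\tau)\big]. \tag{14}$$

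Let $\bar U=\tau^{-1}\sum_k\eta_kU_k$, and sum (14) over the interval. The left side is $O(a(m))$ by summation by parts, and (12) controls the term containing $\Delta(k)$. Thus $\tau\|T_{\tilde x}\bar U-\bar U\|\le K\mathcal E$. By contraction, $\tau\|\bar U-V_\delta^x\|\le K\mathcal E$.

Now multiply (14) by $-s(k)/\delta$ and sum again. Apply (12) to the mean-zero sequences $s(k)$ and $-2s(k)\Delta(k)^T-M$. In view of (10),

$$\sum_kg_k=\tau Mq_i(\bar U)+O(\mathcal E)=\tau Mq_i(V_\delta^x)+O(\mathcal E).$$

Lemma 2 now gives (13). ■

*Remark:* Reading $V_{nL}$ in (7) replaces $s(k)$ by $s(k+1)$ in the last term of (10). This turns $M$ into $M-2G$, so a balanced cycle would produce descent. Projecting the perturbation replaces $\Delta(n)$ in (4), at a vertex, by its projection onto the tangent cone. For the cycle $(1,1),(-1,-1),(1,-1),(-1,1)$ and $q=(-1/3,-1)$, the resulting drift at $e_1$ is $(1/12,-1/2)$. This lies inside the normal cone at $e_1$, although action 0 is the best. The proofs below do not use this remark.

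For a deterministic partition $n_1<n_2<\cdots$, write $x^k=\pi(n_k)$ and $\tau_k=\sum_{n_k\le n<n_{k+1}}\eta_n$. The sum of $\eta_n^2$ over block $k$ is at most $\eta_{n_k}\tau_k$. Azuma's inequality and the Borel–Cantelli lemma show that, with probability one, for all large $k$,

$$\nu(n_k,n_{k+1})\le K\sqrt{\tau_k\,\eta_{n_k}\log n_k}. \tag{15}$$

The next lemma passes from the best iterate to the last.

*Lemma 4:* Given real numbers $v_1,\ldots,v_N$, call $m$ a *record* if $v_m\ge v_k$ for all $m\le k\le N$. Suppose that $\sum_{k=m}^N(v_m-v_k)\le\kappa(N-m+1)$ for every record $m$. Then $v_N\ge\max_kv_k-2\kappa\lceil\log_2N\rceil$.

*Proof:* Let $B_j$ be the maximum of the last $\min(2^j,N)$ terms. If $B_{j+1}>B_j$, then $B_{j+1}$ is attained at a record $m$ that precedes the last $2^j$ terms and has $N-m+1\le2^{j+1}$. Hence $2^j(B_{j+1}-B_j)\le2^{j+1}\kappa$. Sum over $0\le j<\lceil\log_2N\rceil$. ■

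*Lemma 5:* Assume (8). The following hold with probability one.

(1) If $M=I$, then $\operatorname{dist}(\pi_i(n),F_i)\to0$ for every $i$.

(2) If there is only one state, so that $q(V)$ is a constant vector $q$, then $\langle Mq,\pi(n)\rangle\to\max_{u\in D}\langle Mq,u\rangle$ for any cycle.

*Proof:* Fix $\sigma\in(0,1/2)$ and choose a partition with $\sigma\le\tau_k\le2\sigma$ for large $k$. By (8) and (15), eventually $\mathcal E\le K\sigma^2$ on each block. Hence, for all large $k$, simultaneously for all states $j$ and policies $u$,

$$|x_j^{k+1}-u_j|^2\le|x_j^k-u_j|^2-2\tau_k\langle Mq_j(V_\delta^{x^k}),u_j-x_j^k\rangle+K\sigma^2. \tag{16}$$

Suppose $M=I$. Fix $i$ and put $v_k=V_\delta^{x^k}(i)$. Take any $N=\lceil\sigma^{-2}\rceil$ consecutive large indices and relabel them $1,\ldots,N$. Weight (16) by $(1-\theta)(I-\alpha P_{\tilde u})^{-1}_{ij}$ and sum over $j$ and $m\le k\le N$. By (2),

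$$2\sum_{k=m}^N\tau_k(V_\delta^u(i)-v_k)\le\Lambda\max_j|x_j^m-u_j|^2+K\sigma^2(N-m+1).$$

With $m=1$ and $u\in\prod_jF_j$, this gives $V_\delta^*(i)-\max_kv_k\le K\sigma$. With $m$ a record and $u=x^m$, it gives the hypothesis of Lemma 4 with $\kappa=K\sigma$. Therefore $V_\delta^*(i)-v_N\le K\sigma\log(1/\sigma)$.

Within a late block the policy moves by at most $K\sigma$. It follows that

$$\limsup_n\|V_\delta^*-V_\delta^{\pi(n)}\|\le K\sigma\log(1/\sigma).$$

Let $\sigma\to0$ along a sequence. Every limit point of $\pi(n)$ is then optimal for the softened MDP, which proves the first claim. For the second, sum (16) without weights and apply the same argument to $v_k=\langle Mq,x^k\rangle$. ■

From now on, let

$$\rho(n)=a(n)+a(n)b(n)\log n.$$

Call the step sizes *regular* if $\rho$ is eventually nonincreasing, $\rho(n)/\rho(3n)$ is bounded, and $\rho(n)-\rho(n+1)=o(a(n)b(n))$.

*Lemma 6:* Assume (8), $M=I$, and regular step sizes. With probability one, $\operatorname{dist}(\pi_i(n),F_i)\le K\rho(n)$ for all large $n$. Here $K$ may also depend on the MDP.

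*Proof:* There is $\beta>0$ such that $\langle q_i(V_\delta^*),y-u\rangle\le-\beta|y-u|$ whenever $y\in D$ and $u$ is the point of $F_i$ nearest to $y$. Indeed, if $y$ puts weight $\lambda$ on vertices outside $F_i$, then $|y-u|\le\sqrt2\lambda$, while the linear function loses at least a fixed multiple of $\lambda$.

Fix $B\ge L$ and write $r_k=\rho(n_k)$. Build a partition by ending block $k$ as soon as $\tau_k\ge Br_k$. Then eventually $\tau_k\le2Br_k$, so $\sum r_k=\infty$. Regularity gives $r_k-r_{k+1}=o(r_k)$. By (15),

$$\mathcal E\le K\tau_k(B^{-1/2}+o(1)),$$

with $K$ independent of $B$. Also $q_i(V_\delta^{x^k})\to q_i(V_\delta^*)$ by Lemma 5.

Let $h_k=\operatorname{dist}(x_i^k,F_i)$, and apply (13) with $u$ the point of $F_i$ nearest to $x_i^k$. For a sufficiently large fixed $B$, we obtain constants $c,K_1>0$ such that eventually

$$h_{k+1}^2\le h_k^2-cr_kh_k+K_1r_k^2.$$

If $h_k\ge2K_1r_k/c$, this gives $h_{k+1}\le h_k-cr_k/4$. Otherwise $h_{k+1}\le K_2r_k$ for a constant $K_2$. Hence, for large $k$,

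$$h_{k+1}-2K_2r_{k+1}\le\max\{0,\ h_k-2K_2r_k-cr_k/8\}.$$

Since $\sum r_k=\infty$, eventually $h_k\le2K_2r_k$. Within block $k$ the policy moves by $O(r_k)$, and $\rho(n)\ge r_{k+1}\ge r_k/2$ there. ■

We turn to necessity.

*Lemma 7:* Suppose $\sum a(n)b(n)<\infty$. Consider the one-state MDP in which action 0 earns 0 and all other actions earn 1. Start from $V_0=0$ and $\pi(0)=\mathbf 1/(4d)$. For every $\delta\in(0,1/(2d))$, with positive probability, $|\pi(n)|_1\le1/2$ for all $n$. The same holds for the original recursion.

*Proof:* By (11), on every path,

$$\Big|\sum_{k=m}^{n-1}g_k\Big|\le K\Big(a(m)+\sum_{k\ge m}\eta_k\Big).$$

This bound does not depend on how $\bar\pi$ is formed. It also holds for the original recursion, since reading $U_k$ in place of $U_{k+1}$ changes $g_k$ by $O(\eta_k)$. Choose $m$ so that the right side is less than $1/(4d)$.

Under either perturbation rule, action 0 has positive probability at $\pi(0)$. With positive probability it is therefore drawn in all of the first $mL$ sweeps, during which the critic stays at zero and the actor does not move. On this event, induction shows that every coordinate of $\pi(n)$ remains in $(0,1/(2d))$ and that the actor is never projected. ■

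In this example $V^x=\Lambda|x|_1$, so every local maximum has $|x|_1=1$. The assumption $\sum(a(n)^2+b(n)^2)<\infty$ of [1] implies $\sum a(n)b(n)<\infty$. Lemma 7 thus refutes Theorem 1 of [1]. The gap is in Lemma 4 there, which has the critic track the value of $\bar\pi(n)$. That value can jump by order $\delta$ in one step, whereas the critic moves by $O(b(n))$.

*Lemma 8:* Assume (8) and $M\ne I$. There is a one-state MDP with a unique optimal policy $v$ such that, for every $\delta\in(0,1/(2d))$, $\liminf_n|\pi(n)-v|>0$ with probability one.

*Proof:* The diagonal entries of $M$ equal 1, so $M_{ml}\ne0$ for some $m\ne l$. For $q=-e_l$, both $e_0$ and $e_m$ maximize $\langle q,\cdot\rangle$ on $D$. They give different values to $\langle Mq,\cdot\rangle$, so one of them, say $v$, does not maximize the latter function.

Add to $q$ a small positive multiple of $e_m$ if $v=e_m$, or of $-\mathbf 1$ if $v=e_0$. Then $v$ is the unique maximizer of $\langle q,\cdot\rangle$ and still does not maximize $\langle Mq,\cdot\rangle$. Rescale $q$ into $[-1,1]^d$, give the actions the rewards $(0,q)$, and apply Lemma 5(2). ■

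*Lemma 9:* There is a two-state MDP with the following property. For any cycle, step sizes and $\delta\in(0,1/(2d))$, if $V_0\equiv1/4$, then with probability one, for all large $N$,

$$\max_{N/3\le n\le N}\|V^*-V^{\pi(n)}\|\ge c\min\{1,\rho(N)\}.$$

*Proof:* Take $S=\{1,2\}$, $P_{ij}(l)=1/2$, $\alpha=1/17$, and

$$R(i,l,j)=\tfrac14+\tfrac12\mathbb 1\{j=2\}+\tfrac1{16}\mathbb 1\{l=0\}.$$

Then $V_t\ge1/4$ for all $t$. Moreover, $Y_t(1)\le3/8$ when $\xi_t(1)=1$, and $Y_t(1)\ge3/4$ when $\xi_t(1)=2$. By (2), $V^*(1)-V^x(1)\ge|x_1|_1/16$.

It suffices to bound $Z=\max_{N/3\le n\le N}|\pi_1(n)|_1$ from below, and we may assume $Z<1$. The constraint $|y|_1\le1$ is then inactive at state 1 throughout this range, so $\Gamma$ acts by taking positive parts. Below, a superscript 1 denotes the first coordinate.

Let $\ell=\lfloor(\log_2N)/(2L)\rfloor$. Call an interval of $\ell$ steps *bad* if, in every sweep of each of its steps $k$, we have $\xi_t(1)=2$ when $s^1(k)<0$ and $\xi_t(1)=1$ otherwise. Disjoint intervals are bad independently, each with probability $2^{-\ell L}\ge N^{-1/2}$. For large $N$, the probability that $[N/2,N]$ contains no bad interval is at most $\exp(-\sqrt N/(4\ell))$. This is summable, so eventually there is a bad interval $m\le k<m+\ell$ with $N/2\le m$ and $m+\ell\le N$.

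On this interval, $-s^1(k)(Y_t(1)-1/2)\ge|s^1(k)|/8$. Consequently,

$$-a(k)(U_{k+1}-U_k)(1)s^1(k)\ge2\eta_k\big[\tfrac18|s^1(k)|+s^1(k)(U_k(1)-\tfrac12)-Kb(k)\big].$$

The mean of $|s^1|$ is at least $1/2$, because consecutive values of $s^1$ differ by 1. Taking positive parts cannot decrease a coordinate. Hence (10) and (12) give, for large $N$,

$$Z\ge\sum_kg_k^1\ge\frac{\tau}{8\delta}-K(a(m)+\tau b(m))\ge\frac{\tau}{16\delta}-Ka(m).$$

Also $\Delta^1(k)=1$ for some $k\in[m-C,m)$, and that step alone gives $Z\ge a(m)/(4\delta)$. The two bounds imply $Z\ge c(a(m)+\tau)$. Finally, $a(m)\ge a(N)$ and $\tau\ge\ell\eta_N$. ■

We can now state the main results.

*Theorem 1:* Fix $d$, $L$, a cycle, and nonincreasing step sizes tending to zero. For the algorithm (5)–(7), the following are equivalent.

(a) For every finite MDP with $d+1$ actions, all sufficiently small $\delta>0$, and all initial values, $V^{\pi(n)}\to V^*$ with probability one.

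(b) The cycle is balanced, $\sum a(n)b(n)=\infty$, and $a(n)b(n)\log n\to0$.

Under (b), the convergence holds for every $\delta<\delta_0$, with $\delta_0$ given by (3).

*Proof:* Under (b), apply Lemma 5(1) and Section II-B. Conversely, assume (a). Lemma 7 forces $\sum a(n)b(n)=\infty$. Lemma 9 forces $\rho(n)\to0$, so (8) holds. Lemma 8 then forces $M=I$. ■

*Theorem 2:* Assume (b) and regular step sizes. For every finite MDP and every $\delta<\delta_0$, there is a deterministic constant $K$ such that

$$\limsup_{n\to\infty}\frac{\|V^*-V^{\pi(n)}\|}{a(n)+a(n)b(n)\log n}\le K\quad\text{with probability one.}$$

In the example of Lemma 9, this upper limit is positive with probability one.

*Proof:* The upper bound follows from Lemma 6, the optimality of every policy in $\prod_iF_i$, and the Lipschitz bound after (2). The lower bound follows from Lemma 9, since $\rho(N)\ge\rho(3n)\ge c\rho(n)$ for large $N$ and $N/3\le n\le N$. ■

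For $a(n)=n^{-p}$ and $b(n)=n^{-r}$ with $p,r>0$, a balanced cycle therefore succeeds exactly when $p+r\le1$, and the error has order $n^{-p}$. The choice $a(n)=1/n$, $b(n)=1/\log n$ for $n\ge3$ gives error $O(1/n)$. No schedule gives error $O(n^{-1}(\log n)^{-\beta})$ with $\beta>0$ on all MDPs, since Lemma 9 would then make $a(n)b(n)$ summable.

These rates concern a fixed MDP, and they may set in late if $\gamma$ is small. Our last result is uniform over MDPs and has no threshold $\delta_0$. It uses a longer inner loop in which only the final sweep is perturbed.

*Theorem 3:* Take any cycle with $G=I$, any $\delta\in(0,1/(2d))$, an integer $N\ge2$ and $p\in(0,1)$. Run (6)–(7) with

$$a(n)=\frac1{C\sqrt N},\qquad b(n)=1,\qquad L=\lceil\Lambda\log N\rceil,$$

simulating $\pi(n)$ in the first $L-1$ sweeps of step $n$ and $\bar\pi(n)$ in the last. With probability at least $1-p$,

$$\|V^*-V^{\pi(NC)}\|\le K\,\frac{\log N\,\log(N|S|/p)}{\sqrt N},$$

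where $K$ is bounded by a universal polynomial in $d,C,1/\delta,\Lambda$.

*Proof:* All constants in this proof have such a polynomial bound. Put $\tau=N^{-1/2}$ and $x^k=\pi(kC)$, and let $\mathcal F_n$ be the history before step $n$. The operators (1) are affine and $\alpha^L\le\tau$, so

$$E[U_{n+1}\mid\mathcal F_n]=T_{\bar\pi(n)}T_{\pi(n)}^{L-1}U_n=T_{\bar\pi(n)}V^{\pi(n)}+O(\tau).$$

The policy moves by $O(\tau)$ in one period. Thus, for $kC\le n<(k+1)C$,

$$E[U_{n+1}(j)\mid\mathcal F_{kC}]=T_{\tilde x^k}V^{x^k}(j)+\delta\langle\Delta(n),q_j(V^{x^k})\rangle+O(\tau).$$

The cycle has sum zero and $G=I$. The actor increments at state $j$ over this period therefore sum to $\tau(q_j(V^{x^k})+\zeta_j^k+O(\tau))$, where the $\zeta_j^k$ are martingale differences bounded by $K$.

Fix a state $i$ and an index $1\le m\le N$. Let $u$ be either $x^m$ or, when $m=1$, a fixed optimal policy. Put

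$$\mu_j=(I-\alpha P_u)^{-1}_{ij},\qquad \Phi_k=\sum_j\mu_j|x_j^k-u_j|^2,\qquad v_k=V^{x^k}(i),\qquad w=N-m+1.$$

Lemma 2 with $z\equiv0$, together with (2), gives for $m\le n\le N$

$$\Phi_{n+1}+2\tau\sum_{k=m}^n(V^u(i)-v_k)\le\Phi_m+K\tau^2w+\sum_{k=m}^nX_k, \tag{17}$$

where $X_k=2\tau\sum_j\mu_j\langle\zeta_j^k,x_j^k-u_j\rangle$. Since $u$ is $\mathcal F_{mC}$-measurable, the $X_k$ are martingale differences. By Cauchy–Schwarz, $X_k^2\le K_1\tau^2\Phi_k$, and $\Phi_k$ is $\mathcal F_{kC}$-measurable.

Take $\lambda=1/(K_1\tau^2w)$. Hoeffding's lemma shows that

$$\exp\sum_{k=m}^n\big(\lambda X_k-\lambda^2K_1\tau^2\Phi_k/2\big)$$

is a supermartingale. Let $\iota=\log((N+1)|S|/p)$ and $\Phi^*=\max_{m\le k\le N+1}\Phi_k$. Apply Ville's inequality and a union bound over the $(N+1)|S|$ choices of $(i,m,u)$. With probability at least $1-p$, for all these choices and all $m\le n\le N$,

$$\sum_{k=m}^nX_k\le\Phi^*/2+K_1\tau^2w\iota.$$

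On this event, suppose $V^u(i)\ge v_k$ for all $m\le k\le N$. Then (17) first gives $\Phi^*\le2\Phi_m+K\tau^2w\iota$, and then

$$\sum_{k=m}^N(V^u(i)-v_k)\le\Phi_m/\tau+K\tau w\iota.$$

For optimal $u$ we have $\Phi_1\le2\Lambda$, so $V^*(i)-\max_kv_k\le K\tau\iota$. For a record $m$ and $u=x^m$ we have $\Phi_m=0$, so Lemma 4 applies with $\kappa=K\tau\iota$. Hence $V^*(i)-v_N\le K\tau\iota\log N$ for every $i$. ■

The run uses $NCL$ transitions per state, which is $\tilde O(\epsilon^{-2})$ for accuracy $\epsilon$. The exponent 2 cannot be improved, even for two-armed bandits with observed actions [20]. We do not claim optimal dependence on $d$ or $\Lambda$.

## V. Application to Mortgage Refinancing

The refinancing model of [1] has eleven actions, so $d=10$. The Hadamard cycle prescribed there has period 16, while Lemma 1 requires at least 20. By Theorem 1, no ordering of those sixteen rows makes (5)–(7) converge to optimality on all MDPs with eleven actions.

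Ten columns of a Hadamard matrix of order 12 give a balanced cycle of period 24. Use this cycle with, for example, $a(n)=(n+1)^{-3/4}$ and $b(n)=(n+1)^{-1/8}$, and take the rewards to be the negated and rescaled costs. For any finite discounted version of the model and any $\delta<\delta_0$, the excess expected discounted cost of the learned strategy is then $O(n^{-3/4})$ with probability one. This follows from Theorem 2; we report no simulations.

## VI. Conclusions

When a simultaneous perturbation actor reads a recursively averaged critic, its effective step size is the product $a(n)b(n)$, and its direction depends on the order of the perturbations. From these two facts we obtained necessary and sufficient conditions for global optimality and the sharp almost sure rate. A variant with a longer inner loop has the optimal sample complexity exponent. It would be useful to extend the characterization to a single simulated trajectory, and to find the best dependence on the number of actions and the discount factor.
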